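# On Provable Backdoor Correction against Interacting Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset aggregation defends collaborative learning against backdoors by training several models on subsets of the users and decoding their predictions. Qiao et al. (2021) showed that correcting $k$ attackers takes at most one model more than detecting them. Their proof assumes that backdoors are independent of the honest data, and also that any one attacker suffices to plant a common target. Attackers can violate the second condition by completing or cancelling each other's backdoors. We ask what independence is worth on its own, so that a prediction may be any function of which attackers are in the training set. We prove that, for every number of users and every training set size, correction takes at most $k^{O(1)}$ times as many models as detection. A factor linear in $k$ is sometimes necessary. When each model uses a fraction $\rho$ of many users, the optimum is therefore $(1-\rho)^{-k}$ up to a polynomial factor. For every $\rho<1/2$ this improves exponentially on earlier bounds and on random selection, which we show needs about $(\rho^2+(1-\rho)^2)^{-k}$ models. We also give an efficient decoder and two infinite families of exactly optimal codes.

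## 1 Introduction

A model trained on data from many users can inherit a backdoor from any of them. Subset aggregation limits the damage by training an ensemble in which each model sees only some of the users. The subsets may form a partition (Levine and Feizi 2021) or be drawn at random (Jia, Cao, and Gong 2021), and the prediction is a majority vote. Since most models must stay clean, each of them sees only an $O(1/k)$ fraction of the data when there are $k$ attackers.

Qiao et al. (2021) removed this restriction by treating the subsets as the rows of a code and replacing the vote with a decoder. Detecting an attack requires one clean model. They showed that correcting it requires at most one further model, trained on all the data. The argument starts from an *independence* assumption: the honest users' data do not affect whether a backdoor is planted. For several attackers it uses more, namely that every model containing at least one attacker outputs the same target. We call this an *OR attack*.

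The OR rule concerns how the attackers' contributions combine, and this is largely under their control. They can split a trigger among themselves (Xie et al. 2020). They can also supply camouflage data that neutralize poison as long as both are present (Di et al. 2023). In the latter case the model trained on all the data is correct, and the decoder above picks the wrong label. This raises a question: **how many models does correction need if we assume independence and nothing about how the attackers interact?**

Earlier work gives two upper bounds at data utilization ratio $\rho$. A code that detects $2k$ attackers corrects $k$ attackers whatever the infected models do, using about $(1-\rho)^{-2k}$ models. For $\rho\le1/2$, the parity identity used for local correction of juntas (Alon and Weinstein 2012) gives $2^{k+1}-1$ models. Detection needs only about $(1-\rho)^{-k}$, which leaves an exponential gap for every $\rho<1/2$.

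In this work, we close the gap. The main result (Theorem 9) is that correction costs at most a polynomial in $k$ times detection, for all parameters. The construction cuts the users into two parts in many ways and splices together detection codes for the two parts. Some structure is necessary, because random selection is exponentially worse (Theorem 11). Table 1 compares the growth rates. We also determine which of the minimal codes of Qiao et al. survive (Theorem 4), and show that counting votes modulo $q$ is exactly optimal at certain utilization ratios (Theorem 5).

| Method | Growth rate $b$ | $b$ at $\rho=1/3$ |
|---|---|---|
| Detection code for $2k$ attackers | $(1-\rho)^{-2}$ | 2.25 |
| Parity identity | $2$ | 2 |
| Random selection (Theorem 11) | $(\rho^2+(1-\rho)^2)^{-1}$ | 1.8 |
| **Spliced codes (Theorem 9)** | $(1-\rho)^{-1}$ | **1.5** |
| Lower bound, even for detection | $(1-\rho)^{-1}$ | 1.5 |

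*Table 1: For fixed $\rho\le1/2$ and a large number $n$ of users, the number of models is $b^k$ up to factors polynomial in $k$ and $\log n$.*

## 2 Problem Formulation

### 2.1 Junta Attacks and Code Matrix

A *code* $H$ is a binary $m\times n$ matrix. We identify row $i$ with the set $S_i\subseteq[n]$ of users on which model $i$ is trained. The *trace* of a row $S$ on a set $X$ is $S\cap X$, and the row *avoids* $X$ if this trace is empty.

Fix a test input and a set $\Sigma$ of at least two labels. A *junta attack* consists of a set $X$ of at most $k$ attackers and an arbitrary function $f:2^X\to\Sigma$. The model trained on $S$ outputs
$$y(S)=f(S\cap X),$$
and the *true label* is $f(\emptyset)$. OR attacks are the case in which $f$ is constant on nonempty sets. The attackers may choose $X$ and $f$ after seeing $H$, and the decoder knows neither. We may assume $|X|=k$, by adding users that $f$ ignores.

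### 2.2 Defense Objectives and Notation

**Definition 1.** Let every row of $H$ contain at least $r$ users.

1. $H$ is a *backdoor detection code* BDC$(k,r,n)$ if every set of at most $k$ users is avoided by some row.
2. $H$ is a *junta correction code* JCC$(k,r,n)$ if any two junta attacks that produce the same outputs have the same true label.

The first notion is due to Qiao et al. They also forbid zero columns, which makes no difference here, since a zero column can be overwritten by a copy of another column.

We write $D(k,r,n)$ and $J(k,r,n)$ for the least numbers of rows of a BDC and a JCC. Throughout, $k,r\ge1$ and $n\ge k+r$. We put
$$s=n-r,\qquad \rho=r/n,\qquad V=V(k,r,n)=\binom nk\Big/\binom sk\ \ge\ (1-\rho)^{-k}.$$
The complements of the rows of a BDC form a covering design. Counting and the bound of Erdős and Spencer (1974) give
$$V\le D(k,r,n)\le\Big(1+\ln\binom sk\Big)V. \tag{1}$$
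The upper bound uses rows of size exactly $r$, and it also holds trivially when $k=0$ or $r=0$.

If infected models may output anything at all, correction is possible exactly when $H$ is BDC$(2k,r,n)$. Indeed, two explanations $X$ and $Y$ are forced to have the same true label if and only if some row avoids both.

## 3 A Toy Example: Defending Two Attackers

### 3.1 Completing and Cancelling a Backdoor

For $k=r=2$ and $n=4$, the minimal correction code of Qiao et al. consists of all six pairs. Suppose that model $\{1,2\}$ outputs 1 and the others output 0. This could be an OR attack by users 3 and 4 on true label 1. It could also be an attack on true label 0 that needs both users 1 and 2 to be present.

For $k=2$, $r=1$ and $n=3$, their code has rows $\{1\},\{2\},\{3\},\{1,2,3\}$. The outputs $(0,1,0,0)$ arise from an OR attack by users 1 and 3 on true label 1. They also arise on true label 0 if user 2 plants a backdoor and user 3 cancels it. So neither code is a JCC.

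### 3.2 Voting by Parity

Let seven users be the points of the Fano plane, and train one model on the complement of each line. For any two attackers, one row has empty trace and each of the three nonempty traces occurs twice. Whatever $f$ is, the true label is the only label with an odd number of votes.

This code has seven models and utilization $4/7$. Without independence, the same utilization requires at least $(7/3)^4>29$ models, however many users there are.

## 4 Defending Multiple Attackers

For $k$-sets $X$ and $Y$, let $G(X,Y)$ be the bipartite graph with sides $2^X$ and $2^Y$ that has an edge $(S\cap X,\,S\cap Y)$ for each row $S$. Denote its two empty sets by $\emptyset_X$ and $\emptyset_Y$. An *$(X,Y)$-chain* is a sequence of rows such that:

- the first row avoids $X$ and the last row avoids $Y$;
- any two consecutive rows have the same trace on $X$ or the same trace on $Y$.

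A chain exists exactly when $\emptyset_X$ and $\emptyset_Y$ are connected in $G(X,Y)$. The following criterion adapts one of Damaschke (2000).

**Lemma 2.** *A code whose rows have size at least $r$ is JCC$(k,r,n)$ if and only if it contains an $(X,Y)$-chain for all $k$-sets $X$ and $Y$.*

*Proof.* Two attacks $(X,f)$ and $(Y,g)$ label the vertices of $G(X,Y)$. Their outputs agree if and only if the labeling is constant on each component. This forces $f(\emptyset)=g(\emptyset)$ if and only if $\emptyset_X$ and $\emptyset_Y$ lie in one component. ∎

In particular, every JCC is a BDC. There is a simple converse at quadratic cost.

**Lemma 3.** *The rows of a BDC$(k,r,n)$, together with their pairwise unions, form a JCC$(k,r,n)$.*

*Proof.* If $S$ avoids $X$ and $T$ avoids $Y$, then $S,\ S\cup T,\ T$ is a chain. ∎

### 4.1 Minimal Junta Correction Codes

For $n=k+r$, the unique optimal BDC is the code $\mathcal H^{(k,r)}$ of all $r$-sets. Qiao et al. showed that it corrects OR attacks when $r>1$. For junta attacks the threshold moves from $1$ to $k$.

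**Theorem 4.** *The code $\mathcal H^{(k,r)}$ is JCC$(k,r,k+r)$ if and only if $r>k$. Moreover, $J(k,1,k+1)=\binom{k+2}2$, whereas $D(k,1,k+1)=k+1$.*

*Proof.* Describe each row by the $k$-set that it omits. Suppose $r>k$. Given $X$ and $Y$, pick $z\notin X\cup Y$ and pair the elements of $X\setminus Y$ with those of $Y\setminus X$. Start with the omitted set $X$. For each pair $(x,x')$, replace $x$ by $z$, which keeps the trace on $Y$. Then replace $z$ by $x'$, which keeps the trace on $X$. The result is a chain.

Suppose $r\le k$. Take any $X$, let $S=[n]\setminus X$, and choose $Y\supseteq S$. Every chain starts at $S$, and no other row shares its trace on $X$ or on $Y$. Since $S$ meets $Y$, there is no chain.

Finally let $r=1$, and take $X=[n]\setminus\{i\}$ and $Y=[n]\setminus\{j\}$ with $i\neq j$. All rows of a chain avoid $X\cap Y$, so they are subsets of $\{i,j\}$. The chain starts at $\{i\}$ and ends at $\{j\}$. These rows differ on both $X$ and $Y$, so $\{i,j\}$ is also a row. Thus all singletons and pairs are needed, and they suffice by Lemma 3. ∎

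Correction can therefore cost $(k+2)/2$ times as much as detection.

### 4.2 Projective Junta Correction Codes

The Fano code belongs to a family in which correction costs nothing extra.

**Theorem 5.** *Let $q$ be a prime power and $m=1+q+\dots+q^k$. If $m$ divides $n$ and $1-1/q<r/n\le q^k/m$, then*
$$J(k,r,n)=D(k,r,n)=m.$$
*There is an optimal code in which the true label is the only label whose number of votes is not divisible by $q$.*

*Proof.* Place $n/m$ users at each point of the projective space $PG(k,q)$. Take as rows the complements of the $m$ hyperplanes. Each row has $q^kn/m$ users.

A set $T$ of at most $k$ users spans a vector space of dimension $d\le k$. It is avoided by $N(T)=1+q+\dots+q^{k-d}\equiv1\pmod q$ rows. By inclusion–exclusion, the number of rows with trace $A$ on $X$ is
$$\sum_{B\subseteq A}(-1)^{|B|}N\big((X\setminus A)\cup B\big).$$
Modulo $q$, this is $1$ for $A=\emptyset$ and $0$ otherwise. The decoding rule follows.

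The lower bound is the argument of Schönheim (1964). Consider a BDC for $k$ attackers with $m'$ rows, each omitting fewer than $n/q$ users. Some user is omitted by fewer than $m'/q$ rows, and these rows form a BDC for $k-1$ attackers. Induction gives $m'>q(1+q+\dots+q^{k-1})=m-1$. ∎

### 4.3 General Junta Correction Codes

Projective codes have at least $2^{k+1}-1$ rows, so they do not reach the detection bound when $\rho<1/2$. The next lemma is our main construction.

**Lemma 6.** $J(k,r,n)\le4n^2(k+1)^4(1+k\ln n)^2\,V$.

*Sketch of proof.* A row that avoids both $X$ and $Y$ pays for up to $2k$ attackers. Instead, we cut the users in two and use a row that avoids $Y$ before the cut and $X$ after it. Moving the cut from one end to the other produces a chain. After a suitable cyclic shift of the users, every row in the chain pays for at most $k$ attackers in total. Such rows can be taken from products of two small detection codes, and each product has about $V$ rows. The full proof is in the appendix. ∎

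Two further lemmas remove the dependence on $n$.

**Lemma 7.** *If $r\ge s$, then $J(k,r,n)\le2(s+1)(1+k\ln(4s))\,V$.*

*Sketch of proof.* In this range the empty trace is the rarest one, so a code not much larger than a BDC realizes every trace. Adding one user at a time to its rows reveals the attackers on which $f$ depends. The full proof is in the appendix. ∎

**Lemma 8.** *If $s\ge2k^2$, there are $r',n'$ with $r'\geq 1$ and $2k^2\le n'-r'<4k^2$ such that*
$$J(k,r,n)\le J(k,r',n'),\qquad D(k,r,n)\le D(k,r',n'),\qquad V(k,r',n')\le4(n/s)^k.$$

*Proof.* Put $g=\lfloor s/(2k^2)\rfloor$, $s'=\lfloor s/g\rfloor$, $n'=\lceil n/g\rceil$ and $r'=n'-s'$. Then $2k^2\le s'<4k^2$ and $r'\ge1$.

Split the users into $n'$ groups of size at most $g$. Given a code on the groups, give each user the column of its group. A row omits at most $gs'\le s$ users. Any $k$ users lie in at most $k$ groups, and an attack by them induces an attack by those groups with the same outputs and true label. This proves the first two inequalities. Finally,
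$$V(k,r',n')\le\Big(\frac{n/g+1}{s/g-k}\Big)^k\le\Big(\frac ns\Big)^k\Big(\frac{1+1/(2k^2)}{1-1/(2k)}\Big)^k\le4\Big(\frac ns\Big)^k.\qquad∎$$

**Theorem 9.** *There is an absolute constant $C$ such that, for all $k,r\ge1$ and $n\ge k+r$,*
$$V\le D(k,r,n)\le J(k,r,n)\le Ck^{11}\,V.$$

*Proof.* The first two inequalities are (1) and Lemma 2. For the last, Lemma 8 lets us assume $s<4k^2$ at the cost of a factor 4 in $V$. If $r\ge s$, Lemma 7 gives $J=O(k^3\log(2k))\,V$. Otherwise $n<8k^2$, and Lemma 6 gives $J=O(k^{10}\log^2(2k))\,V$. ∎

The theorem has the following consequences:

- The largest value of $J/D$ over all $r$ and $n$ lies between $(k+2)/2$ and $Ck^{11}$.
- If $s\ge2k^2$, then $V\le2(1-\rho)^{-k}$. Hence $J$ equals $(1-\rho)^{-k}$ up to a polynomial in $k$, which is roughly the square root of the cost without independence.
- If $k/n$ and $r/n$ are fixed, $J$ and $D$ have the same exponential growth rate. This includes the range $k\le s<2k$, where correction without independence is impossible.

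## 5 Decoding Algorithm

Any JCC can be decoded by finding a $k$-set $X$ such that rows with equal traces on $X$ have equal outputs, and then reading a row that avoids $X$. Like the decoder of Qiao et al., this searches over all sets of attackers. For many users, a coarser version of the spliced code has a smaller overhead and a faster decoder.

**Theorem 10.** *For every fixed $\rho\in(0,1)$ there is a constant $C_\rho$ with the following property. For all $k$ and all $n\ge C_\rho k^3$, there is a JCC$(k,\lceil\rho n\rceil,n)$ with*
$$m\le C_\rho\,k^5\log^2(2k)\,(1-\rho)^{-k}$$
*rows that can be decoded in time $m^{C_\rho}$.*

*Sketch of proof.* Cut only between $O_\rho(k)$ blocks of users. The decoder guesses the number of attackers in each block, which leaves $2^{O_\rho(k)}$ possibilities. It checks each guess by searching for paths in layered graphs. The full proof is in the appendix. ∎

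Real models are noisy. If a bounded number of them may deviate from the junta rule, the optimum is still determined up to the same factor.

**Corollary 10.1.** *If up to $d$ outputs may be changed arbitrarily, the least number of rows needed for correction lies between $(2d+1)V$ and $Ck^{11}(2d+1)V$.*

*Proof.* For the upper bound, repeat each row of the code in Theorem 9 exactly $2d+1$ times. For the lower bound, compare an OR attack by $X$ with true label 0 and target 1 against no attack on true label 1. The outputs differ only on rows avoiding $X$, so there must be at least $2d+1$ such rows. Each row avoids at most $\binom sk$ of the $\binom nk$ sets $X$. ∎

## 6 Comparison with Random Selection

### 6.1 The Cost of Random Codes

Qiao et al. compared their codes with random matrices experimentally. For detection, a union bound shows that $O(k\log n)\,V$ random rows suffice, so design cannot improve the exponential rate. For junta correction it can.

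**Theorem 11.** *Let $4k^2\le r\le n/2$ and $\kappa=\rho^2+(1-\rho)^2$. Let the rows of $H$ be $m$ independent, uniformly random $r$-sets.*

1. *If $m\le\kappa^{-k}/4$, then $H$ is JCC$(k,r,n)$ with probability at most $\big((1-\rho)^2/\kappa\big)^k$.*
2. *If $m\ge40k^2\kappa^{-k}\ln n$, then $H$ is JCC$(k,r,n)$ with probability at least $1-1/n$.*

*Sketch of proof.* Two random rows share a trace on $X$ with probability about $\kappa^k$. With fewer than $\kappa^{-k}/4$ rows, chains die out. With somewhat more than $\kappa^{-k}$ rows, the traces of one suitable size form a connected graph adjacent to both empty sets. The full proof is in the appendix. ∎

For $0<\rho<1/2$ we have $(1-\rho)^2<\kappa<1-\rho$. Random selection therefore gains from independence, but remains exponentially far from optimal.

### 6.2 Discussion

Our results concern an idealized model, and we have not tested how closely trained networks obey independence. The number of models is still exponential in $k$ at fixed utilization, as it is for detection. The exponent 11 has not been optimized. We do not know whether $J=O(k)\,D$ always holds, which would match Theorem 4.

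## 7 Related Works

### 7.1 Backdoor Attacks and Defenses

The code formulation, detection codes, minimal codes and the use of column duplication come from Qiao et al. (2021). Interaction between poisoners appears in distributed attacks (Xie et al. 2020), camouflaged attacks (Di et al. 2023) and attacks by competing agents (Datta and Shadbolt 2022). The $2k$ condition for unrestricted outputs is an instance of the $Q^2$ condition of Hirt and Maurer (2000). Steinke and Steinke (2025) use covering designs to trade data utilization against the number of evaluations in differentially private estimation.

### 7.2 Coding Theory and Juntas

A JCC evaluates an unknown $k$-junta at the origin from nonadaptive queries of large Hamming weight. Alon and Weinstein (2012) correct juntas by summing over a $(k+1)$-dimensional binary subspace, which is the decoding rule of Theorem 5 for $q=2$. Hyperplane coverings, and the combination of coverings on two parts of a set, are classical (see Gordon, Kuperberg, and Patashnik 1995).

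Damaschke (2000) introduced the bipartite trace graphs to characterize nonadaptive learning of juntas. Bshouty and Costa (2017) showed that $O(k2^k\log n)$ queries suffice for that task, and Lemma 7 follows their use of single-coordinate changes to a universal set. Learning the whole junta needs at least $2^k$ queries, so it cannot give Theorem 9 for $\rho<1/2$. The cyclic shift in Lemma 6 is the cycle lemma argument of Dvoretzky and Motzkin (1947). To our knowledge, its use to splice detection codes into correction codes is new.

## 8 Conclusion

Independence from the honest data is enough to make backdoor correction nearly as cheap as detection. Allowing arbitrary interaction among $k$ attackers costs at most a polynomial factor in $k$, at every data utilization ratio. It costs nothing for projective codes and for minimal codes with $r>k$. Below utilization $1/2$, the optimal rate is attained by spliced codes and is out of reach of random selection.

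## Proofs and Derivations

We write $(x)_w=x(x-1)\cdots(x-w+1)$. We use the following *rotation fact* twice. If integers arranged in a cycle sum to zero, then from some starting point all their partial sums are nonnegative. To find it, start just after a position where the partial sums are smallest.

### Spliced Codes

**Lemma 6.** $J(k,r,n)\le4n^2(k+1)^4(1+k\ln n)^2\,V$.

*Proof.* We first define the code. Put $\eta=r/(n-k)\in(0,1]$ and $\theta=1-\eta$. For $I\subseteq[n]$ and $0\le a\le\min(k,|I|)$, let $\mathcal C(I,a)$ be a smallest family of subsets of $I$ such that:

- each member has size $\lceil\eta(|I|-a)\rceil$;
- every set of at most $a$ users in $I$ is avoided by some member.

In particular, $\mathcal C(\emptyset,0)=\{\emptyset\}$.

Arrange the users in a cycle. For each of the $n$ starting points, let $P_j$ be the first $j$ users and $Q_j$ the remaining $n-j$. The rows are all sets $A\cup B$ of size at least $r$ of the following types, for all $j$ and $a$ such that both families are defined.

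| Type | $A$ belongs to | $B$ belongs to |
|---|---|---|
| 1 | $\mathcal C(P_j,a)$ | $\mathcal C(Q_j,k-a)$ |
| 2 | $\mathcal C(P_{j-1},a)$ | $\mathcal C(Q_j,k-1-a)$ |
| 3 | $\mathcal C(P_j,a)$ | $\mathcal C(Q_{j-1},k-a)$ |

Next we find a chain for given $k$-sets $X$ and $Y$. By the rotation fact applied to $1_X-1_Y$, some starting point satisfies
$$|Y\cap P_j|\le a_j:=|X\cap P_j|\qquad\text{for all }j.$$
Choose $A_j\in\mathcal C(P_j,a_j)$ avoiding $Y$ and $B_j\in\mathcal C(Q_j,k-a_j)$ avoiding $X$. The set $R_j=A_j\cup B_j$ has size at least
$$\eta(j-a_j)+\eta(n-j-k+a_j)=r,$$
so it is a row of type 1. The row $R_0=B_0$ avoids $X$, and $R_n=A_n$ avoids $Y$.

In any union $A_i\cup B_j$, changing $i$ preserves the trace on $Y$, and changing $j$ preserves the trace on $X$. To link $R_{j-1}$ to $R_j$, it therefore suffices that $A_{j-1}\cup B_j$ or $A_j\cup B_{j-1}$ is a row. Let $z$ be the $j$th user.

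Case 1: $z\in X$. Then $a_j=a_{j-1}+1$. The disjoint union $A_{j-1}\cup B_j$ has type 2 and size at least $\eta(n-k)=r$.

Case 2: $z\notin X$. Then $a_j=a_{j-1}$, and $A_j\cup B_{j-1}$ has type 3. We have $|A_j|+|B_{j-1}|\ge\eta(n-k+1)>r$, so this sum is at least $r+1$. The two sets can share only $z$, so their union has size at least $r$.

By Lemma 2, the code is a JCC.

It remains to count the rows. For integers $a,u\ge0$, define
$$F(a,u)=\prod_{i=1}^a\frac{u+i}{\theta u+i}=\prod_{i=1}^a\psi(u/i),\qquad\text{where }\psi(x)=\frac{x+1}{\theta x+1}.$$
On $[0,\infty)$ the function $\psi$ is nondecreasing and at least 1. Hence $F$ is nondecreasing in both arguments. Since $\theta(n-k)=s-k$, we also have $F(k,n-k)=V$.

Put $\lambda=1+k\ln n$ and $u=|I|-a$. A member of $\mathcal C(I,a)$ omits $a+\lfloor\theta u\rfloor$ users of $I$. By (1),
$$|\mathcal C(I,a)|\le\lambda\prod_{i=1}^a\frac{u+i}{\lfloor\theta u\rfloor+i}\le\lambda F(a,u)\prod_{i=1}^a\frac{i+1}{i}\le\lambda(k+1)F(a,u). \tag{2}$$

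We claim that
$$F(a,u)\,F(a',u')\le F(a+a',u+u'). \tag{3}$$
List the numbers $u/i$ for $1\le i\le a$ and $u'/i$ for $1\le i\le a'$ in nonincreasing order. For any $x>0$, at most $(u+u')/x$ of them are at least $x$. The $t$th number is therefore at most $(u+u')/t$. Applying $\psi$ and multiplying proves (3).

In each of the three types, the two families have parameters with $a+a'\le k$ and $u+u'\le n-k+1$. Moreover,
$$F(k,n-k+1)\le V\prod_{i=1}^k\frac{n-k+1+i}{n-k+i}\le(k+1)V.$$
By (2) and (3), each pair of families contributes at most $\lambda^2(k+1)^3V$ rows. There are $n$ starting points, $3n+1\le4n$ choices of the type and $j$, and at most $k+1$ choices of $a$. The bound follows. ∎

### High Data Utilization

**Lemma 7.** *If $r\ge s$, then $J(k,r,n)\le2(s+1)(1+k\ln(4s))\,V$.*

*Proof.* Let $X$ be a $k$-set and let $A\subseteq X$ have size $w\ge1$. A random $r$-set has trace $A$ on $X$ with probability
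$$\frac{(r)_w(s)_{k-w}}{(n)_k}=\frac1V\cdot\frac{(r)_w}{(s-k+w)_w}\ge\frac r{sV}\ge\frac n{2sV}.$$
There are at most $(2n)^k$ pairs $(X,A)$. By a union bound, some family of at most $1+(2s/n)kV\ln(2n)$ rows realizes all of them. Since $\ln(2n)/n$ is decreasing for $n\ge2$ and $n\ge2s$, this number is at most $(1+k\ln(4s))V$. By (1), at most $(1+k\ln s)V$ further rows realize all empty traces. Call all these rows *base rows*.

For each base row $S$ and each of the $s$ users $x\notin S$, add the row $S\cup\{x\}$. The resulting code has the stated size.

The decoder marks $x$ if $y(S)\ne y(S\cup\{x\})$ for some base row $S$. Every trace on $X$ occurs among the base rows, so the marked users are exactly those on which $f$ depends. There are at most $k$ of them. Some row avoids them all, and every such row outputs $f(\emptyset)$. ∎

### Efficient Decoding

**Theorem 10.** *For fixed $\rho\in(0,1)$ and $n\ge C_\rho k^3$, there is a JCC$(k,\lceil\rho n\rceil,n)$ with $m\le C_\rho k^5\log^2(2k)(1-\rho)^{-k}$ rows and decoding time $m^{C_\rho}$.*

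*Proof.* Put $p=1-\rho$, $p'=p(1-1/(2k))$ and $L=\lceil4k/p\rceil$. Split the users into $L$ blocks whose sizes differ by at most one, and arrange the blocks in a cycle. Each block has at most $2n/L$ users.

Let $I$ be a union of consecutive blocks and let $0\le a\le k$. In this proof, $\mathcal C(I,a)$ denotes a smallest family of subsets of $I$ in which each member omits at most $p'|I|$ users of $I$, and every set of at most $a$ users is avoided by some member. If $I$ is empty or $a=0$, the family has one member. Otherwise $s_I=\lfloor p'|I|\rfloor\ge2k^2$, provided $C_\rho$ is large enough. Lemma 8 and (1) then give
$$|\mathcal C(I,a)|=O(k\log(2k))\,(|I|/s_I)^a=O(k\log(2k))\,p^{-a}.$$

For each starting block, let $P_j$ be the union of the first $j$ blocks and $Q_j$ its complement. List as rows all unions $A\cup B$ with
$$A\in\mathcal C(P_j,a),\qquad B\in\mathcal C(Q_{j'},b),\qquad 0\le j\le j'\le\min(j+1,L),\qquad a+b\le k.$$
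Each row omits at most $p'n+2n/L\le pn$ users. There are $O(L^2)$ choices of the starting block, $j$ and $j'$. Since $\sum_{a+b\le k}p^{-a-b}\le(k+1)p^{-k}/\rho$, the number of rows is as stated.

We now describe the decoder. A *profile* $\pi$ assigns nonnegative integers with sum $k$ to the blocks, and $\pi(I)$ denotes their sum over $I$. For a given starting block, a *certificate* for a profile $\pi$ and a label $\ell$ is a sequence $B_j\in\mathcal C(Q_j,\pi(Q_j))$, $0\le j\le L$, such that $y(B_0)=\ell$ and
$$y(A\cup B_j)=y(A\cup B_{j+1})\qquad\text{for all }j<L\text{ and }A\in\mathcal C(P_j,\pi(P_j)). \tag{4}$$
All the sets evaluated here are rows. The decoder outputs $\ell$ if, for some $\pi$, there is a certificate for $(\pi,\ell)$ at every starting block.

The true label passes this test. Take $\pi$ to count the attackers in each block, and choose every $B_j$ to avoid $X$.

Conversely, suppose that $(\pi,\ell)$ passes. By the rotation fact, some starting block satisfies $|X\cap P_j|\le\pi(P_j)$ for all $j$. Take a certificate for that block, and choose $A_j\in\mathcal C(P_j,\pi(P_j))$ avoiding $X$. Then
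$$y(A_j\cup B_j)=y(A_j\cup B_{j+1})=y(A_{j+1}\cup B_{j+1}).$$
The first equality is (4), and the second holds because the traces on $X$ agree. Since $A_0=B_L=\emptyset$, we obtain $\ell=y(B_0)=y(A_L)=f(\emptyset)$.

A certificate is a path in a layered graph with at most $m$ vertices per layer, whose edges are given by (4). Its existence can be tested in time polynomial in $m$ and $L$, using only row indices and outputs. Only the at most $m$ observed labels need to be tried. There are at most $2^{k+L}=2^{O_\rho(k)}$ profiles, and $m\ge p^{-k}$ by (1). The total time is therefore $m^{O_\rho(1)}$. ∎

### Random Codes

**Theorem 11.** *Let $4k^2\le r\le n/2$. A code of $m$ independent random $r$-sets is a JCC with probability at most $((1-\rho)^2/\kappa)^k$ if $m\le\kappa^{-k}/4$, and with probability at least $1-1/n$ if $m\ge40k^2\kappa^{-k}\ln n$.*

*Proof.* Put $p=1-\rho$. On $u\le2k$ given users, a random row has a given trace of size $w$ with probability $(r)_w(s)_{u-w}/(n)_u$. We have $x^w(1-w^2/(2x))\le(x)_w\le x^w$ for $0\le w\le x$, and $n\ge s\ge r\ge4k^2$. Hence this probability is within a factor 2 of $\rho^wp^{u-w}$.

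For the first statement, fix disjoint $k$-sets $X$ and $Y$. For a vertex $A$ of $G(X,Y)$, let $\mu(A)=\rho^{|A|}p^{k-|A|}$. On each side of the graph, $\sum_A\mu(A)^2=\kappa^k$. One row produces the edge $(A,B)$ with probability at most $2\mu(A)\mu(B)$.

A simple path from $\emptyset_X$ to $\emptyset_Y$ has $2t+1$ edges and $2t$ internal vertices for some $t\ge0$. Its edges come from distinct rows. In the product of their probabilities, each internal vertex $A$ contributes $\mu(A)^2$ and each endpoint contributes $p^k$. The probability that some such path exists is therefore at most
$$\sum_{t\ge0}(2m)^{2t+1}p^{2k}\kappa^{2tk}=\Big(\frac{p^2}{\kappa}\Big)^k\sum_{t\ge0}(2m\kappa^k)^{2t+1}\le\Big(\frac{p^2}{\kappa}\Big)^k.$$
Lemma 2 gives the first statement.

For the second, fix any $k$-sets $X$ and $Y$, and let $t=|X\setminus Y|$. By the binomial theorem, some $w$ satisfies
$$M\nu^2\ge\frac{\kappa^t}{t+1},\qquad\text{where }M=\binom tw\text{ and }\nu=\rho^wp^{t-w}.$$
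Let $\mathcal L$ and $\mathcal R$ be the $w$-subsets of $X\setminus Y$ and of $Y\setminus X$, viewed as vertices on the two sides of $G(X,Y)$. Put $\delta=\kappa^k/(2(k+1))$.

Since $p\ge\kappa$, one row joins a given pair in $\mathcal L\times\mathcal R$ with probability at least $p^{k-t}\nu^2/2\ge\delta/M$. Since $p^t\ge\nu$, the same bound holds for joining $\emptyset_X$ to a given vertex of $\mathcal R$. Thus $\emptyset_X$ has no neighbor in $\mathcal R$ with probability at most $e^{-m\delta}$. The same holds for $\emptyset_Y$ and $\mathcal L$.

If the graph induced on $\mathcal L\cup\mathcal R$ is disconnected, some set of $v$ vertices with $1\le v\le M$ has no edge to the rest. If the set has $a$ vertices in $\mathcal L$ and $b$ in $\mathcal R$, the number of crossing pairs is $vM-2ab\ge vM/2$. The probability that there is no $(X,Y)$-chain is therefore at most
$$2e^{-m\delta}+\sum_{v\ge1}\big(2Me^{-m\delta/2}\big)^v.$$
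The assumption on $m$ gives $m\delta/2\ge(3k+2)\ln n$, and $2M\le2^{k+1}\le n^k$. So this probability is at most $4n^{-2k-2}$. A union bound over the at most $n^{2k}$ pairs $(X,Y)$ completes the proof. ∎
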